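# Separability transition induced by large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random state of two $d$-level systems acquires a positive partial transpose when a barrier pushes its extreme eigenvalues towards $1/N$, where $N=d^2$. Here the point at which the entanglement itself disappears is determined for $d\to\infty$. The eigenvectors are taken Haar distributed on $U(N)$, and the eigenvalues are assumed to lie within a bounded number of standard deviations of their mean. Separability is then shown to be decided by the purity alone, with a sharp transition at $N\,\mathrm{Tr}\rho^2-1\simeq\kappa_*^2/d$, where $\kappa_*=3.588\ldots$ is explicit. For the complex Hilbert–Schmidt ensemble with a barrier at $\zeta/N$, this gives two transitions, at $|\zeta-1|\simeq\kappa_*/\sqrt d$. It also gives the separability threshold $d^3/\kappa_*^2$ for the environment dimension of a random pure state, and the volume radius $\kappa_*d^{-3/2}$ of the set of separable states, both up to factors $1+o(1)$.

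## I. INTRODUCTION

Entanglement of a mixed state is hard to decide. Transitions in random states are therefore usually located with a computable test, most often the partial transpose (PT). A state with a negative partial transpose (NPT) is entangled. A state with a positive partial transpose (PPT) may be separable or bound entangled.

Consider a Haar-random complex pure state of subsystems 1 and 2, each of dimension $d$, and an environment of dimension $M$. Let $\rho$ be the reduced state of 1 and 2, with eigenvalues $\lambda_1,\dots,\lambda_N$, where $N=d^2$. It is *separable* if it is a mixture of product states. The rescaled eigenvalues $N\lambda_i$ have mean one and variance
$$\sigma^2=N\,\mathrm{Tr}\rho^2-1. \tag{1}$$

Bhosale [1] studied $\rho$ for $M=N$ under the large deviation $N\lambda_{\min}\ge\zeta$ (for $\zeta<1$) or $N\lambda_{\max}\le\zeta$ (for $\zeta>1$). The Coulomb gas for the second case had been solved in Ref. [2]. Using the shifted Gaussian model of Ref. [3] and simulations, he found NPT–PPT transitions at $\zeta=1/2$ and $\zeta=4-\sqrt6$. He also observed that barriers giving equal purity give equal log negativity.

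This leaves two questions. Where, inside the PPT interval, does the barrier destroy the entanglement? And is the dependence on purity a feature of the PT, or does it hold for separability itself?

The closest earlier result is due to Aubrun, Szarek and Ye [4]. Without a barrier, they proved that separability sets in sharply at some $M$ between $cd^3$ and $Cd^3\ln^2d$. The volume radius of the separable states is known within constant factors [5]. Exact thresholds are available for relaxations, such as the PT [6] and its moment tests [7], and the separability probability at fixed spectrum has been studied for two qubits [8]. To the author's knowledge, the leading constant of a separability threshold for $d\to\infty$ has not been obtained before.

In this paper both questions are answered for spectra satisfying
$$\max_i|N\lambda_i-1|\le L\sigma \tag{2}$$
with $L$ fixed. The transition occurs at $\sigma\simeq\kappa_*/\sqrt d$, where
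$$\kappa_*^2=4\min_{0<\omega<1}\frac{(1+3\omega)\ln(1/\omega)}{1-\omega},\qquad \kappa_*=3.588\ldots \tag{3}$$

The paper is organized as follows. Sec. II collects the background. In Sec. III the main result is stated and proved. It is applied to the barrier ensembles in Sec. IV, and to unconstrained states in Sec. V.

## II. STATISTICAL PROPERTIES OF STATES WITH A GIVEN SPECTRUM

A state with spectrum obeying Eq. (2) and Haar eigenvectors can be written as
$$\rho=\frac{I+\sigma X}{N},\qquad X=UDU^\dagger,\qquad \mathrm{Tr}D=0,\quad \mathrm{Tr}D^2=N,\quad\|D\|\le L. \tag{4}$$
Here $D$ is diagonal with entries $D_j$, and $U$ is Haar distributed on $U(N)$. The operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_2$, and the PT by $\Gamma$.

Put $Y=dX$. Let $G$ be the centered Gaussian Hermitian matrix with $\mathbb E\,\mathrm{Tr}(GB)\mathrm{Tr}(GB')=\mathrm{Tr}BB'$. The letters $v=x\otimes y$ and $v'=x'\otimes y'$ always denote unit product vectors, and
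$$P_v=vv^\dagger,\qquad Q_v=\langle v|Q|v\rangle,\qquad \mu(Q)=\max_vQ_v .$$

Constants $c,C>0$ may depend on $L$ and other fixed parameters, but not on $d$ or $D$. Throughout, $d$ is large. "With high probability" means with probability tending to one. The symbol $O_P(a)$ denotes $a$ times a quantity bounded in probability.

Two known facts will be used repeatedly. First, $I+Q$ is separable, up to normalization, whenever $Q$ is Hermitian and $\|Q\|_2\le1$ [9]. Second, a real function $f(U)$ that is $\ell$-Lipschitz for $\|\cdot\|_2$ satisfies [10]
$$\mathbb E\,e^{f-\mathbb Ef}\le e^{C\ell^2/N}. \tag{5}$$
In particular, for Hermitian $B$,
$$\mathbb E\,e^{\mathrm{Tr}YB}\le e^{C\|B\|_2^2}. \tag{6}$$

Now let $Q(U)$ be traceless, Hermitian and $\ell$-Lipschitz, with $Q(VU)=VQ(U)V^\dagger$ for every local unitary $V=V_1\otimes V_2$. Then
$$\mathbb E\Big[\|Q\|+\|Q^\Gamma\|+\|\mathrm{Tr}_1Q\|+\|\mathrm{Tr}_2Q\|+\sqrt d\,\max_{v,v'}|\langle v|Q|v'\rangle|\Big]\le C\ell. \tag{7}$$
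Indeed, $\mathbb EQ=0$ by Schur's lemma, so $\mathrm{Tr}QB$ is sub-Gaussian with scale $C\ell\|B\|_2/d$. Each of the five norms is at most twice a maximum of $|\mathrm{Tr}QB|$ over a net. For the first two, the net has $e^{Cd^2}$ elements and $\|B\|_2=1$. For the last three it has $e^{Cd}$ elements, and $\|B\|_2=\sqrt d,\sqrt d,1$ respectively. The union bound gives Eq. (7).

## III. LOCATION OF THE SEPARABILITY TRANSITION

The result is stated first and proved in the following subsections.

**Theorem.** *Fix $L\geq1$ and $\varepsilon>0$, and let $\rho$ be a state of the form (4). As $d\to\infty$, the following hold with high probability, uniformly in the spectrum.*

*(i) If $\sigma\sqrt d\ge\kappa_*+\varepsilon$, then $\mathrm{Tr}\rho^2>\mu(\rho)$, and so $\rho$ is entangled.*

*(ii) If $\sigma\sqrt d\le\kappa_*-\varepsilon$, then $\rho$ is separable.*

Thus, to leading order, the state itself supplies the best entanglement witness. Part (i) is proved in Sec. III A. For part (ii), a mixture of the product vectors at which $Y_v$ is large and nearly stationary is constructed, and is shown to approximate $\rho$ (Secs. III B–E). The error is removed in Sec. III F.

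### A. The entangled side

A separable state obeys $\mathrm{Tr}\rho^2\le\mu(\rho)$, which is equivalent to $\sigma\le\mu(X)$. It is therefore enough to bound $\mu(Y)$.

Consider $G$ first. Regard $x,y$ as real unit vectors in $\mathbb R^{2d}$, and let $g_0\in\mathbb R$ and $g=(g_1,g_2)\in\mathbb R^{4d}$ be independent standard Gaussians. The processes $G_v+\sqrt3g_0$ and $\sqrt2(g_1\cdot x+g_2\cdot y)$ both have variance 4. With $a=x\cdot x'$ and $b=y\cdot y'$, the covariance of the first exceeds that of the second by at least
$$a^2b^2+3-2a-2b=(1-ab)^2+2(1-a)(1-b)\ge0 .$$
The inequalities of Slepian and Jensen then give, for $\tau>0$,
$$\exp\big[\tau\,\mathbb E\mu(G)+\tfrac32\tau^2\big]\le\mathbb E\,e^{2\tau|g|}.$$
Take $\tau=(1-\omega)\sqrt{d/\omega}$, and use $2|g|\le r+|g|^2/r$ with $r=2\sqrt{d/\omega}$. The right side is at most $e^{\tau r}\omega^{-2d}$, so
$$\frac{\mathbb E\mu(G)}{\sqrt d}\le\frac{1+3\omega}{2\sqrt\omega}+\frac{2\sqrt\omega\,\ln(1/\omega)}{1-\omega}.$$
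The minimum in Eq. (3) is interior, at $\omega=0.195\ldots$, where $4\omega\ln(1/\omega)=(1+3\omega)(1-\omega)$. There the two terms above are equal and their product is $\kappa_*^2/4$. Hence
$$\mathbb E\mu(G)\le\kappa_*\sqrt d. \tag{8}$$

Next, $Y$ is compared with $G$. Let $T_a$ be an orthonormal basis of the Hermitian matrices, and let $\partial_a$ be the derivative along $U\mapsto e^{i\tau T_a}U$. Then $\partial_aY=i[T_a,Y]$ and $\sum_a\partial_a^2Y=-2NY$. For a smooth function $f$ of finitely many $Y_{v'}$, integration by parts on $U(N)$ gives
$$\mathbb E\,Y_vf=\sum_{v'}\mathbb E\,\mathcal C_{vv'}\frac{\partial f}{\partial Y_{v'}},\qquad 
\mathcal C_{vv'}=\mathrm{Re}\big[\langle v'|X^2|v\rangle\langle v|v'\rangle\big]-|\langle v|X|v'\rangle|^2. \tag{9}$$
The same identity holds for $G$, with $|\langle v|v'\rangle|^2$ in place of $\mathcal C_{vv'}$. By Eq. (7), applied to $X$ and $X^2-I$, the maximal difference of the two kernels has expectation $O(d^{-1/2})$.

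Let $F(Q)=\theta^{-1}\ln\sum_ve^{\theta Q_v}$, where the sum runs over a $1/d$-net with $e^{O(d\ln d)}$ elements. It differs from $\mu(Q)$ by $O(\|Q\|/d+\theta^{-1}d\ln d)$. Its second derivatives in the variables $Q_v$ have absolute sum at most $2\theta$. Differentiating along $\sqrt\tau\,Y+\sqrt{1-\tau}\,G$ and using Eq. (9) gives
$$|\mathbb EF(Y)-\mathbb EF(G)|\le C\theta/\sqrt d.$$
With $\theta=d^{3/4}$ one obtains $\mathbb E\mu(Y)\le\kappa_*\sqrt d+O(d^{1/4}\ln d)$. By Eq. (5), $\mu(Y)$ fluctuates by $O_P(1)$. This proves part (i).

### B. Evaluation of the Laplace transform at low rank

Let $B$ be a complex matrix of rank at most four with $\|B\|=O(\sqrt d)$. It will be shown that
$$\Theta(B):=\mathbb E\,e^{\mathrm{Tr}YB-\frac12\mathrm{Tr}B^2}=\exp\Big[\Omega(B)-\frac{(\mathrm{Tr}B)^2}{2N}+O(d^{-3/2})\Big], \tag{10}$$
where
$$\Omega(B)=\sum_{k\ge3}c_k\,d^{2-k}\,\mathrm{Tr}B^k,\qquad|c_k|\le C^k,$$
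and the $c_k$ depend only on $D$. In particular $\Omega(B)=O(\sqrt d)$. The saddle point argument follows the rank-one case of Ref. [11].

The function $\mathbb Ee^{\mathrm{Tr}YB}$ is entire and invariant under unitary conjugation, so it depends only on the eigenvalues of $B$. Collect four eigenvalues of $B/d$, including all nonzero ones, in $b=\mathrm{diag}(b_1,\dots,b_4)$. Represent the orthonormality of four Haar columns by a Fourier integral, and do the Gaussian integrals over the rows. For $b$ in a small fixed polydisc this gives
$$\mathbb Ee^{\mathrm{Tr}YB}=\frac{J(b)}{J(0)},\qquad J(b)=\int e^{Nf(Z_0+iH)}\,dH,$$
$$f(Z)=\mathrm{Tr}Z-\frac1N\sum_j\ln\det(Z-D_jb).$$
Here $H$ runs over the Hermitian $4\times4$ matrices, and $Z_0$ is any matrix near the identity.

Choose the critical point $Z_0=\mathrm{diag}(z(b_i))$, where $z(b_i)=1+b_i^2+O(b_i^3)$ solves $N^{-1}\sum_j(z-D_jb_i)^{-1}=1$. Then $f(Z_0)=4+\sum_i\phi(b_i)$, where
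$$\phi(b_i)=\tfrac12b_i^2+\sum_{k\ge3}c_kb_i^k$$
is holomorphic and bounded on a fixed disc.

At $b=0$, the real part of $f(Z_0+iH)-f(Z_0)$ equals $-\frac12\mathrm{Tr}\ln(1+H^2)$. For small $b$ it changes by $O(\|b\|\min(1,\|H\|_2^2))$. This follows from $Z_0+iH-D_jb=(1+iH)(1+O(\|b\|))$ and, near $H=0$, from the criticality of $Z_0$. The real part is thus at most $-\frac14\ln(1+\|H\|_2^2)$, and Laplace's method applies uniformly. Its Gaussian prefactor is close to the nonzero value at $b=0$. Consequently
$$\Lambda(b)=\ln\frac{J(b)}{J(0)}-N\sum_i\phi(b_i)$$
is holomorphic and bounded on a fixed polydisc.

Its Taylor polynomial of degree two follows from $\mathbb E\,\mathrm{Tr}YB=0$ and
$$\mathbb E(\mathrm{Tr}YB)^2=\frac{N^2}{N^2-1}\Big[\mathrm{Tr}B^2-\frac{(\mathrm{Tr}B)^2}N\Big].$$
Cauchy's estimate now gives $\Lambda(b)=-\frac12(\mathrm{Tr}\,b)^2+O(\|b\|^2/N+\|b\|^3)$, which is Eq. (10).

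### C. Weights on the product vectors

Let $\mathcal J_v$ be the real space, of dimension $4d-3$, of the matrices
$$\alpha P_v+\xi v^\dagger+v\xi^\dagger,\qquad \alpha\in\mathbb R,\quad\xi=\xi_1\otimes y+x\otimes\xi_2,\quad\xi_1\perp x,\quad\xi_2\perp y .$$
Let $\Pi_v$ be the orthogonal projection onto it. Then $\Pi_vY$ records the value and the gradient of $Y_v$ at $v$.

A general estimate is needed first. On $\mathcal J=\mathcal J_v+\mathcal J_{v'}$ take a Gaussian law with mean $\bar B$ and covariance $1-\Sigma$, where $\|\bar B\|_2=O(\sqrt d)$ and $0\le\Sigma\le1-c$. Let $\mathcal L(Y)$ be its density relative to the standard Gaussian, evaluated at the projection of $Y$. A Gaussian integral in each eigendirection of $\Sigma$ gives
$$\mathcal L(Y)=\mathbb E_\Xi\,e^{\mathrm{Tr}YB-\frac12\mathrm{Tr}B^2},\qquad B=\bar B+i\Xi, \tag{11}$$
where $\Xi\in\mathcal J$ is centered Gaussian with covariance $\Sigma$.

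By Eq. (6), the modulus of the integrand has $U$-average at most $\exp(Cd+\|\Xi\|_2^2/2)$. Since $\dim\mathcal J\le8d$ and $\Sigma\le1-c$, the region $\|\Xi\|_2>C_0\sqrt d$ contributes at most $e^{-d}$ when $C_0$ is large. Discarding this region will be called *truncation*. Elsewhere Eq. (10) applies, because $B$ has rank at most four. Hence
$$\mathbb E\,\mathcal L(Y)\le e^{C\sqrt d}. \tag{12}$$

Now fix $0<\kappa'<\kappa_*$ and $q<1$ such that $0<\vartheta:=\kappa'^2/(q\kappa_*^2)<1$. Put $m=\kappa'\sqrt d$. The weight $w_v$ is the function $\mathcal L$ with $\bar B=mP_v$ and $\Sigma=q\Pi_v$:
$$w_v=(1-q)^{-(4d-3)/2}\exp\Big[\frac{\|\Pi_vY\|_2^2}2-\frac{\|\Pi_vY-mP_v\|_2^2}{2(1-q)}\Big].$$
It satisfies $0<w_v\le e^{Cd}$.

For this weight, write $\Xi=\alpha P_v+\xi v^\dagger+v\xi^\dagger$. The nonzero block of $B$ is unitarily equivalent to
$$\begin{pmatrix}m+i\alpha&i|\xi|\\ i|\xi|&0\end{pmatrix}.$$
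The variables $\alpha$ and $\eta=|\xi|-\sqrt{2qd}$ are independent, uniformly sub-Gaussian and asymptotically Gaussian. On the truncated region, $\Omega(B)$ has first derivatives $O(1)$ and second derivatives $O(d^{-1/2})$ in $(\alpha,\eta)$.

Let $\Omega_0=O(\sqrt d)$ be its value at $\alpha=\eta=0$. Let $\chi$ equal $e^{\Omega(B)}$ on the truncated region and zero elsewhere. Then $e^{-\Omega_0}\chi$ has bounded moments of every order. Its mean differs by $o(1)$ from a Gaussian Laplace transform at a bounded complex argument, so it stays away from zero. Together with Eq. (10), this gives
$$\mathbb Ew_v=(1+O(d^{-1}))\,\mathbb E\chi\ge e^{-C\sqrt d}. \tag{13}$$
Moreover, $W=\chi/\mathbb E\chi$ has mean one and bounded moments. The normalized weight is denoted by $\bar w_v=w_v/\mathbb Ew_v$.

### D. Second moment at large overlaps

Let $v,v'$ be independent and uniformly distributed. Their overlaps $s=|\langle x|x'\rangle|^2$ and $t=|\langle y|y'\rangle|^2$ have density
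$$p(s,t)=(d-1)^2[(1-s)(1-t)]^{d-2}.$$
For fixed $v,v'$, Eq. (11) gives
$$\mathbb E\,w_vw_{v'}=\mathbb E_{\Xi,\Xi'}\big[e^{\mathrm{Tr}BB'}\,\Theta(B+B')\big], \tag{14}$$
where $B=mP_v+i\Xi$ and $B'=mP_{v'}+i\Xi'$.

Let $\mathcal G(s,t)$ be the same average with $G$ in place of $Y$, that is, with $\Theta=1$. The function $w_vw_{v'}/\mathcal G$ is itself of the form $\mathcal L$, with
$$(1-\Sigma)^{-1}=1+\frac q{1-q}(\Pi_v+\Pi_{v'}),\qquad \bar B=\frac m{1-q}(1-\Sigma)(P_v+P_{v'}).$$
Equations (12) and (13) therefore give $\mathbb E\,\bar w_v\bar w_{v'}\le e^{C\sqrt d}\,\mathcal G(s,t)$.

To compute $\mathcal G$, choose phases so that $\langle x|x'\rangle$ and $\langle y|y'\rangle$ are positive. Let $V$ be the tensor product of the reflections exchanging $x\leftrightarrow x'$ and $y\leftrightarrow y'$. Define a symmetric contraction on $\mathcal J_v$ by $\mathsf K(Q)=\Pi_v(VQV)$. Gaussian integration in its eigenbasis yields
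$$\mathcal G=\det(1-q^2\mathsf K^2)^{-1/2}\,e^{m^2A/q},\qquad A=1-\mathrm{Tr}\big[P_v\,(1+q\mathsf K)^{-1}P_v\big]. \tag{15}$$

The directions $\xi_1\perp x,x'$ give the eigenvalue $t\sqrt s$, and the directions $\xi_2\perp y,y'$ give $s\sqrt t$. Each has multiplicity $2(d-2)$. Of the five remaining directions, the two imaginary ones have eigenvalues $-s$ and $-t$. On $P_v$ and the two real tangent directions, $\mathsf K$ has the matrix
$$st\begin{pmatrix}1&\sqrt2a_1&\sqrt2a_2\\ \sqrt2a_1&a_1^2-1&2a_1a_2\\ \sqrt2a_2&2a_1a_2&a_2^2-1\end{pmatrix},\qquad a_1^2=\frac{1-s}s,\quad a_2^2=\frac{1-t}t. \tag{16}$$

Put $u=\sqrt{st}$, $z=qu^2$ and $n=a_1^2+a_2^2$. Restrict the positive form $1+q\mathsf K$ to the span of $(1,0,0)$ and $(0,a_1,a_2)$, and use $a_1^4+a_2^4+4a_1^2a_2^2\le\frac32n^2$. The Schur complement gives
$$\frac1{1-A}\le1+z-\frac{2z^2n}{1-z+\frac32zn}.$$
The right side decreases with $n$, and $n\ge2(1-u)/u$. With $\Delta=1-q^2u^3$ and $\omega=(1-u)/\Delta\in(0,1)$, it follows that
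$$A\le\frac{qu^2(1-qu)}{\Delta+3qu(1-u)}\le\frac{1-\omega}{2(1+3\omega)}\le\frac{2\ln(1/\omega)}{\kappa_*^2}. \tag{17}$$
The second inequality is equivalent to $\Delta\ge3qu(1-u)$, which holds because $1-u^3\ge3u(1-u)$. The third is the definition (3). Thus the constant found on the entangled side reappears here.

The remaining factors of $p\,\mathcal G$ are governed by
$$\Upsilon=\frac{(1-s)(1-t)}{(1-q^2st^2)(1-q^2s^2t)}=\frac{1+u^2-(s+t)}{1+q^4u^6-q^2u^2(s+t)} .$$
At fixed $u$, its derivative in $s+t$ has the sign of $-(1-q^2u^2)(1-q^2u^4)$. It is therefore largest at $s=t$, so $\Upsilon\le\omega^2$. Equation (17) then gives $e^{m^2A/q}\le\Upsilon^{-\vartheta d}$. Also,
$$\Upsilon\le\frac{1-s}{1-q^2s}\cdot\frac{1-t}{1-q^2t}\le e^{-(1-q^2)(s+t)}.$$
The five exceptional directions contribute a bounded factor to the determinant in Eq. (15). Hence $p\,\mathcal G\le Cd^2\,\Upsilon^{(1-\vartheta)d-2}$, and
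$$p(s,t)\,\mathbb E\,\bar w_v\bar w_{v'}\le\exp\big[C\sqrt d-cd(s+t)\big]. \tag{18}$$

### E. Second moment at small overlaps

Let $k$ be one of the four functions
$$1,\qquad \frac{s-1/d}{d},\qquad \frac{t-1/d}{d},\qquad (s-1/d)(t-1/d).$$
It will be shown that, averaging also over $v$ and $v'$,
$$\mathbb E[k\,\bar w_v\bar w_{v'}]=(1+O(d^{-1}))\,\mathbb E\big[k\,(1+\tilde m^2st)\big]+O\big(d^{-3/2}\sqrt{\mathbb Ek^2}\big), \tag{19}$$
where $\tilde m=\mathbb E[(m+i\alpha)W]=m+O(1)$.

By Eq. (18), the region $s+t>d^{-2/5}$ contributes at most $e^{-cd^{3/5}}$. Restrict to its complement, and truncate both $\Xi$ and $\Xi'$ in Eq. (14). As in Sec. III C, the truncation costs $O(e^{-d})$, which remains negligible after division by $(\mathbb Ew_v)^2$. All moments in the next three paragraphs are taken on this restricted region.

Let $E_1$ and $E_2$ project onto the planes spanned by $(x,\xi_1)$ and $(y,\xi_2)$, and define $E_1',E_2'$ likewise. These are four independent uniform planes, and $B$ is supported on $E_1\otimes E_2$. Put $\delta=\|E_1E_1'\|^2\|E_2E_2'\|^2$. Each factor is at most one, and at most a sum of four variables distributed as $s$. Hence $\delta$ is $O(d^{-2})$ in every $L^r$, and $e^{C\sqrt d\,\delta}$ has bounded moments.

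A word of length $j$ containing both $B$ and $B'$ switches between them at least twice when read cyclically. Its trace is thus at most $\delta(C\sqrt d)^j$ in modulus. In particular $|\mathrm{Tr}BB'|\le Cd\delta$. By Eq. (10), the integrand in Eq. (14) equals
$$\chi\chi'\,e^{-2m^2/N}\,e^{\mathrm{Tr}BB'+\mathcal E},\qquad|\mathcal E|\le C\sqrt d\,\delta+C(1+|\alpha|+|\alpha'|)\,d^{-3/2}.$$

The last exponential has bounded moments. Indeed,
$$\mathbb E_{\Xi,\Xi'}|e^{\mathrm{Tr}BB'}|^r\le e^{rm^2st}\det(1-r^2q^2\mathsf K^2)^{-1/2},$$
where $m^2st\le Cd^{3/5}s$ and $\mathrm{Tr}\,\mathsf K^2=O(d(s+t)^3+(s+t)^2)=o(1)$. Now use $|e^a-1-a|\le|a|^2(1+|e^a|)$ and Hölder's inequality. This gives, in every $L^r$,
$$e^{\mathrm{Tr}BB'+\mathcal E}=1+\mathrm{Tr}BB'+O(d^{-3/2}).$$

Finally, $W$ depends only on $(\alpha,|\xi|)$, which is independent of $v$. The symmetry $\xi\to-\xi$ gives $\mathbb E[WB\,|\,v]=\tilde mP_v$. Thus $WW'(1+\mathrm{Tr}BB')$ has conditional mean $1+\tilde m^2st$. Using Eq. (13) and removing the restriction on $s+t$ proves Eq. (19).

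Now define the separable operator
$$S=N\int\bar w_v\,P_v\,dv=S_0I+S_1+S_2+S_{12},$$
where $dv$ is the uniform probability measure. With $P_x^0=xx^\dagger-I/d$, the four terms come from
$$P_v=\frac IN+P_x^0\otimes\frac Id+\frac Id\otimes P_y^0+P_x^0\otimes P_y^0 .$$
They correspond to the four choices of $k$. Since $s$ has mean $1/d$ and variance $(d-1)/[d^2(d+1)]$, Eq. (19) gives
$$\mathbb E(S_0-1)^2=O(d^{-1}),\qquad \mathbb E\|S_1\|_2^2+\mathbb E\|S_2\|_2^2=O(d),\qquad\mathbb E\|S_{12}\|_2^2=m^2+O(\sqrt d). \tag{20}$$

It remains to find the direction of $S_{12}$. The function $w_ve^{-\tau(Y_v-m)}$ is $e^{(1-q)\tau^2/2}$ times a function of the form $\mathcal L$. Take $\tau=d^{1/4}$. Equations (12) and (13), with Jensen's inequality, give
$$\mathbb E\,\bar w_vY_v\ge m-Cd^{1/4}.$$
The matrix $Q=P_v-P_x^0\otimes P_y^0$ has $\|Q\|_2^2\le2/d$. Since $\bar w_v\le e^{Cd}$, Eq. (6) gives
$$\mathbb E\,\bar w_v\mathrm{Tr}YQ\le d^{-1}\ln\mathbb E\,\bar w_ve^{d\,\mathrm{Tr}YQ}\le C.$$
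Hence $\mathbb E\,\mathrm{Tr}(S_{12}\,mX/d)\ge m^2-Cd^{3/4}$. As $\|mX/d\|_2=m$, one obtains
$$\mathbb E\,\Big\|S_{12}-\frac{\kappa'}{\sqrt d}X\Big\|_2^2=O(d^{3/4}). \tag{21}$$

### F. From approximate to exact separability

The error in Eq. (21) is small relative to $m^2$, but too large for the separable ball of Ref. [9]. It is removed with the following deterministic bound. For a nonzero traceless Hermitian $R$, put $h=\|R\|_2$ and $\gamma=\|R\|+\|R^\Gamma\|+\|\mathrm{Tr}_2R\|$. Then
$$N\mu(R)\ge\frac{h^2}{16\gamma+3h/\sqrt d}. \tag{22}$$

To prove it, write $R=R_0+T\otimes I$ with $T=\mathrm{Tr}_2R/d$. For uniform $y$, the $d\times d$ matrix $R_0(y)=\langle y|R_0|y\rangle$ has mean zero. Since $\mathrm{Tr}_2R_0=0$, only permutations without fixed points contribute to its moments:
$$\mathbb E\,\mathrm{Tr}R_0(y)^2=\frac{\mathrm{Tr}R_0^2}{d(d+1)},\qquad\mathbb E\,\mathrm{Tr}R_0(y)^3=\frac{\mathrm{Tr}R_0^3+\mathrm{Tr}(R_0^\Gamma)^3}{d(d+1)(d+2)}.$$
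Let $z$ be a uniformly chosen eigenvalue of $R_0(y)+T$, and let $\nu_j=\mathbb Ez^j$. Then $z\le\mu(R)$, and the formulas above give
$$\nu_1=0,\qquad\nu_2\ge\frac{h^2}{2d^3},\qquad|\nu_3|\le\frac{4\gamma}{d}\,\nu_2 .$$
Put $a=4\gamma/d+\sqrt{\nu_2}$. Expanding $\mathbb E[(\mu(R)-z)(z+a)^2]\ge0$ gives
$$\mu(R)\ge\frac{\nu_3+2a\nu_2}{\nu_2+a^2}\ge\frac{\nu_2}{2a}.$$
The last expression increases with $\nu_2$, and Eq. (22) follows.

Now take $\varepsilon<\kappa_*$, and set $\kappa=\kappa_*-\varepsilon/2$ and $\kappa'=\kappa_*-\varepsilon/4$. Let $\mathcal K$ be the convex hull of the matrices $NP_v-I$. Let $Q_*$ be the point of $\mathcal K$ nearest to $\kappa X/\sqrt d$ in $\|\cdot\|_2$, and put
$$R=\frac{\kappa X}{\sqrt d}-Q_* .$$
The residual of a convex projection is 1-Lipschitz, and here it commutes with local unitaries. Equation (7) thus applies to $R$ with $\ell=O(d^{-1/2})$. So $\gamma$ and $\|\mathrm{Tr}_1R\|$ are $O_P(d^{-1/2})$.

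Since $Q_*$ maximizes $\mathrm{Tr}RQ$ over $\mathcal K$,
$$\frac{\kappa}{\sqrt d}\,\mathrm{Tr}RX=N\mu(R)+h^2\ge N\mu(R).$$
On the other hand, the definition of $S$ gives $\mathrm{Tr}RS\le S_0N\mu(R)$. By Eq. (20),
$$|\mathrm{Tr}RS_1|\le\|\mathrm{Tr}_2R\|\,\|S_1\|_2=O_P(1),$$
and similarly for $S_2$. Combining these bounds with Eq. (21),
$$\Big(\frac{\kappa'}\kappa-S_0\Big)N\mu(R)\le(1+h)\,O_P(d^{3/8}).$$
Here $S_0\to1$ in probability and $\kappa'>\kappa$. Equation (22) therefore gives $h^2/(1+h)^2=O_P(d^{-1/8})$. Thus $h\to0$ in probability.

Finally, let $\sigma\sqrt d\le\kappa_*-\varepsilon$. Then $\theta=\sigma\sqrt d/\kappa$ stays bounded away from one, and
$$I+\sigma X=\theta\,(I+Q_*)+(1-\theta)\Big(I+\frac\theta{1-\theta}R\Big).$$
The first term is separable by construction. The second is separable with high probability by Ref. [9]. This proves part (ii). ∎

The connection with earlier results is as follows. The number $\kappa_*/2=1.794\ldots$ is the ground state energy of the spherical 4-spin glass [12]. Such constants have appeared for multipartite spin glasses and injective tensor norms [13]. The exponential use of Slepian's inequality follows Stojnic [14], and the interpolation is of the kind used in Ref. [15]. Testing a state against itself was used for extendibility in Ref. [16]. Section III D is a smoothed, bipartite version of Subag's second moment computation for critical points [17]. Those spin glass results concern the height and number of the maxima of a random function. Separability requires their barycenter, Eq. (21), together with the exact correction above.

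Some condition like Eq. (2) is necessary. For a Haar-random unit vector $\psi$, the state proportional to $I+(d/5)\psi\psi^\dagger$ has $\sigma\to1/5$. Yet it is separable with high probability. This is because $I+a\psi\psi^\dagger$ is separable exactly when $a\sqrt{p_1p_2}\le1$ [18], where $p_1,p_2\simeq4/d$ are the two largest Schmidt eigenvalues of $\psi$.

## IV. TRANSITIONS INDUCED BY THE EXTREME EIGENVALUES

Now take $M=N$ and impose the barrier of Sec. I at $\zeta\in[0,4]$, $\zeta\ne1$, which may depend on $d$. For every fixed $\varepsilon>0$, with high probability,
$$\rho\ \text{ is }\ \begin{cases}\text{separable}&\text{if }\ |\zeta-1|\le(\kappa_*-\varepsilon)N^{-1/4},\\ \text{entangled}&\text{if }\ |\zeta-1|\ge(\kappa_*+\varepsilon)N^{-1/4}.\end{cases} \tag{23}$$

To see this, recall that the unconstrained state $\rho_0$ is uniformly distributed on the set of all states [19]. By the Marchenko–Pastur law and the convergence of its edges, $\sigma(\rho_0)\to1$ and $\|N\rho_0-I\|\to3$ in probability. The constrained laws are unitarily invariant, so the theorem can be applied conditionally on the spectrum. There are three cases.

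For $\zeta<1$, the constrained state has exactly the law of
$$\rho=\zeta\,\frac IN+(1-\zeta)\rho_0, \tag{24}$$
since this affine map carries the set of states onto the allowed set. Hence $\sigma=|1-\zeta|\,\sigma(\rho_0)$, and Eq. (2) holds with $L=4$ with high probability.

For $1<\zeta\le5/4$, Eq. (24) holds with $\rho_0$ conditioned on $N\|\rho_0\|\le\zeta/(\zeta-1)$. This bound is at least 5, so the condition has probability tending to one. The same conclusion follows.

For $5/4<\zeta\le4$, volumes are compared. The volume radius of a set is the radius of the Hilbert–Schmidt ball of equal volume. For the set of all states it is $(1+o(1))e^{-1/4}/d$ [5,19]. By the preceding case, the allowed set has volume radius at least $(1+o(1))e^{-1/4}/(4d)$. The states with $\sigma\le1/10$ lie in a ball of the smaller radius $1/(10d)$, so their probability tends to zero. Thus $\sigma>1/10$, and Eq. (2) holds with $L=30$. This proves Eq. (23).

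The extreme eigenvalues of $N\rho_0^\Gamma$ tend to $-1$ and $3$ [6]. By Eq. (24), the state is therefore PPT with high probability for $1/2+\varepsilon\le\zeta\le5/4$. In this range it is bound entangled everywhere outside the window in Eq. (23). In particular, no fixed barrier $\zeta\neq1$ makes a large system separable.

## V. UNCONSTRAINED STATES AND THE PROBABILITY OF SEPARABILITY

Without a barrier and for $M\ge N$, standard Wishart estimates [4,5] give $\sigma^2M/N\to1$ in probability and $\|N\rho-I\|\le C\sqrt{N/M}$ with high probability. The theorem then locates the threshold of Ref. [4] at
$$M_c=\frac{d^3}{\kappa_*^2}\approx0.0777\,d^3. \tag{25}$$
With high probability, the state is entangled for $N\le M\le(1-\varepsilon)M_c$ and separable for $M\ge(1+\varepsilon)M_c$.

The volume radius $r_{\rm sep}$ of the separable states also follows. Let $G_0$ be the traceless part of $G$. Urysohn's inequality and Eq. (8) give
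$$r_{\rm sep}\le\frac{\mathbb E\mu(G_0)}{\mathbb E\|G_0\|_2}\le(\kappa_*+o(1))\,d^{-3/2}.$$
Conversely, $X=dG_0/\|G_0\|_2$ has a uniformly distributed direction, and $\|X\|\le3$ with high probability. Also $\|\rho-I/N\|_2=\sigma/d$. By part (ii), the separable set extends to distance $(\kappa_*-\varepsilon)d^{-3/2}$ from $I/N$ in at least half of all directions. Hence
$$r_{\rm sep}=(\kappa_*+o(1))\,d^{-3/2}. \tag{26}$$

For $M=N$, write the probability of separability as $\exp(-2N^2\Phi_{\rm sep})$, in the normalization of Ref. [1]. Dividing by the volume of all states gives
$$\Phi_{\rm sep}=\tfrac14\ln d-\tfrac12\ln\kappa_*-\tfrac18+o(1). \tag{27}$$
The rate function of the barrier is $-\frac12\ln|1-\zeta|$ near $\zeta=1$ [1,2]. At either critical position in Eq. (23), it exceeds $\Phi_{\rm sep}$ by $1/8+o(1)$. A barrier therefore produces separability at the optimal leading cost $\frac14\ln d$, but misses the optimal constant term.

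## VI. SUMMARY AND CONCLUSIONS

The separability transition has been located for large states on $\mathbb C^d\otimes\mathbb C^d$ with Haar eigenvectors and spectra obeying Eq. (2). It depends only on the purity and occurs at $\sigma\simeq\kappa_*/\sqrt d$. The dependence on purity observed in Ref. [1] for the log negativity thus extends to the separability threshold.

For the complex Hilbert–Schmidt ensemble, the barriers on the smallest and largest eigenvalues destroy the entanglement at positions symmetric about $\zeta=1$, to leading order. The same theorem fixes the leading constants of the threshold environment dimension and of the volume radius of the separable states.

These results are asymptotic. Since $\kappa_*/\sqrt d<1/2$ requires $d\ge52$, they should not be expected to describe the case $d=10$ simulated in Ref. [1]. Finite-size corrections, the width of the transition, unequal subsystem dimensions and real states are not treated here.
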